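\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\df}{def}

\title{Differentially Private Graph Coloring, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge-differentially private vertex coloring with few colors has to tolerate some
monochromatic edges. Xie, Wu, Nguyen and Srinivasan give a $5\epsilon$-private algorithm
that colors any $n$-vertex graph of maximum degree $\Delta$ with
$O(\frac{\Delta}{\log n}+\frac1\epsilon+1)$ colors and defectiveness
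$O(\log n+\frac{\log n}{\epsilon})$. We give two short, independent proofs, each with a
smaller explicit bound on the defectiveness.

The first obtains the guarantee from one draw of the exponential mechanism and the
pigeonhole principle. It needs no estimate of $\Delta$ and no concentration inequality,
but we do not know how to make the draw efficiently. The second proves the theorem for
the efficient algorithm of Xie et al.\ itself: either the bound is trivial, or with high
probability the algorithm resamples no vertex. Its privacy requires replacing the true
$\Delta$ in the threshold by a public value, and we show that privacy fails without this
correction.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A vertex coloring divides a graph into groups with few internal conflicts. When the edges
record confidential relationships, the groups should reveal little about any one of them.
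Edge differential privacy makes this precise. It rules out proper colorings with fewer
than $n$ colors, since two vertices of the same color would be known to be non-adjacent.
One therefore tries to keep two quantities small: the size of the palette, and the
\emph{defectiveness}, which is the largest number of neighbors that agree in color with a
vertex.
\smallskip

Xie, Wu, Nguyen and Srinivasan~\cite{xie} propose the following \emph{controlled
resampling} algorithm. It estimates $\Delta$ privately, colors the vertices at random
with about $\Delta/\log n$ colors, and resamples each vertex whose noisy defectiveness is
above a threshold. Their main result \cite[Theorems 3.4 and 3.6]{xie} states that the
algorithm is $5\epsilon$-differentially private and that, on every graph, with probability
at least $1-3/n$ its defectiveness is at most
\begin{equation}
\label{eq:target}
\max\left\{5\log n+\frac{4\log n+\log\Delta}{\epsilon},\;
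\log n+\frac{4\log n+2\log\Delta}{\epsilon}\right\}+\log n .
\end{equation}
The palette has size $O(\Delta/\log n+1/\epsilon+1)$. For any graph with an edge,
\eqref{eq:target} is at least $(6+4/\epsilon)\log n$.
\smallskip

The difficulty in their analysis is that a vertex with a good color can be spoiled by
neighbors that change theirs. The proof has to control three events: the test misses a
bad vertex, a resampled vertex draws a bad color, or many neighbors of a vertex are
resampled. Neither of our proofs needs to analyze these events.
\smallskip

\textbf{Our Contributions.}
The theorem says that a certain guarantee is attainable, and that a particular algorithm
attains it. We give a direct proof of each statement.
\begin{itemize}
\item \emph{The guarantee} (Section~\ref{sec:oneshot}). We write down one distribution on
colorings. It is $3\epsilon$-private, and with probability at least $1-1/n$ it has
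defectiveness at most $(1+3/\epsilon)\log n$ and uses at most
$\Delta/\log n+3/\epsilon+2$ colors. A single pigeonhole argument gives both bounds.
\item \emph{The algorithm} (Section~\ref{sec:control}). With probability at least $1-3/n$,
controlled resampling has defectiveness at most $\max\{5,4/\epsilon\}\log n$ and uses at
most $\Delta/\log n+1/\epsilon+1$ colors. The proof never examines how a vertex is
resampled. The algorithm is $5\epsilon$-private when its threshold is public.
\end{itemize}
The second item is the theorem of~\cite{xie} in full. Its bounds also hold for the
threshold printed in~\cite{xie}, which depends on the true $\Delta$. The privacy claim is
false for that threshold, as Appendix~\ref{app:threshold} shows. The appendix is not used
in either proof.

\subsection{Related Work}

The closest earlier work is that of Christiansen, Rotenberg, Steiner and
Vlieghe~\cite[Theorem 11]{crsv}. Their efficient algorithm already achieves the guarantee
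above up to constant factors, with better defectiveness for small $\epsilon$, and theirs
is the simplest earlier proof that we know. They estimate $\Delta$ by the Laplace
mechanism, shift the estimate upward using a Laplace tail bound, pad the graph with dummy
vertices, color at random, and apply a Chernoff bound. Section~\ref{sec:oneshot} uses none
of these steps. Section~\ref{sec:control} shares with~\cite{crsv} the idea that a random
coloring is already good, without the shift or the padding, and Lemma~\ref{lem:stars} is
the usual exponential-moment calculation written as a count. The simplification there is
to notice that nothing happens after the random coloring. The per-vertex estimate
in~\cite[Lemma 3.5]{xie} points the same way, but in~\cite{xie} it serves to count
resampled neighbors.

The idea behind Section~\ref{sec:oneshot} is the classical argument of
Lov\'asz~\cite{lovasz}. In a $C$-coloring with the fewest monochromatic edges, every vertex
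has a color that is rarest among its neighbors, so the defectiveness is at most
$\Delta/C$. We replace the minimization by the exponential mechanism of McSherry and
Talwar~\cite{mt}, and add a degree-dependent price on colors so that $C$ need not be
chosen. The result is an antiferromagnetic Potts model with external fields. That each
vertex of such a model plays a noisy best response to the others is
standard~\cite{blume}; apart from the price, this response is the resampling rule
of~\cite{xie}. In another direction, Dhulipala et al.~\cite{dhulipala} obtain private
palettes governed by arboricity. Table~\ref{tab:prior} compares the bounds in terms of
$\Delta$.

\begin{table}[ht]
\centering
\caption{Guarantees for arbitrary graphs}
\label{tab:prior}
\smallskip
\begin{tabular}{c|c|c|c|c}
Source & Privacy & Defectiveness & Palette & Efficient\\
\hline
Christiansen et al.~\cite{crsv} & $\epsilon$ & $O(\log n)$
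  & $O(\Delta/\log n+1/\epsilon+1)$ & yes\\
Xie et al.~\cite{xie} & $5\epsilon$ & \eqref{eq:target}
  & $O(\Delta/\log n+1/\epsilon+1)$ & yes\\
Section~\ref{sec:oneshot} & $3\epsilon$ & $(1+3/\epsilon)\log n$
  & $\Delta/\log n+3/\epsilon+2$ & not known\\
Section~\ref{sec:control} & $5\epsilon$ & $\max\{5,4/\epsilon\}\log n$
  & $\Delta/\log n+1/\epsilon+1$ & yes
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Privacy and Probability Tools}

Graphs are simple and their vertex set is public. Two graphs are \emph{neighboring} if one
is obtained from the other by adding an edge.

\begin{definition}[Differential privacy~\cite{dmns}]
A mechanism $M$ is $\epsilon$-differentially private if
$\Pr[M(G)\in S]\le e^{\epsilon}\Pr[M(G')\in S]$ for all neighboring $G,G'$ and all sets
$S$ of outputs.
\end{definition}

Section~\ref{sec:control} uses the Laplace distribution $\Lap(1/\epsilon)$, with density
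$\frac{\epsilon}{2}e^{-\epsilon|z|}$. Translating it by at most $1$ changes the density,
and hence the probability of any event, by a factor of at most $e^{\epsilon}$.
Integration gives $\Pr[|Z|>t/\epsilon]=e^{-t}$ for $Z\sim\Lap(1/\epsilon)$ and $t\ge0$.

\subsection{Defective Coloring}

\begin{definition}
For a coloring $c$, let $s_c(v,j)$ be the number of neighbors of $v$ that have color $j$.
The defectiveness of $v$ is $\df_c(v)=s_c(v,c(v))$, and that of $c$ is $\max_v\df_c(v)$.
\end{definition}

\subsection{Notation}

The input $G=(V,E)$ has $n$ vertices and maximum degree $\Delta$, and $\epsilon>0$ is
arbitrary. We write $N(v)$ for the neighborhood of $v$, $[C]=\{1,\dots,C\}$, and
\[
L=\log n ,
\]
with natural logarithms. We assume $n\ge3$, so that $L>1$; for smaller $n$ a success
probability of $1-3/n$ says nothing.

\section{Private defective coloring}
\label{sec:approach}

\subsection{One-shot sampling algorithm}
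\label{sec:oneshot}

Algorithm~\ref{alg:oneshot} charges one unit for each monochromatic edge. A vertex $v$ may
use the first $\lfloor\deg(v)/L\rfloor+1$ colors for free, and pays for higher ones.

\begin{algorithm}[ht]
\caption{Private coloring by one-shot sampling}
\label{alg:oneshot}
\textbf{Input:} Graph $G=(V,E)$, privacy parameter $\epsilon$\\
\textbf{Output:} Coloring $c:V\to[n]$
\begin{algorithmic}[1]
\STATE Define the price $p(v,j):=\max\{0,\,(j-1)L-\deg(v)\}$
\STATE Define the cost $H(c):=|\{uv\in E: c(u)=c(v)\}|+\sum_{v\in V}p(v,c(v))$
\STATE Sample $c:V\to[n]$ with probability $\propto e^{-\epsilon H(c)}$
\end{algorithmic}
\end{algorithm}

\subsubsection{Privacy Analysis}

\begin{theorem}
\label{thm:oneshot-priv}
Algorithm~\ref{alg:oneshot} satisfies $3\epsilon$-differential privacy.
\end{theorem}

\begin{proof}
Adding an edge creates at most one monochromatic edge and lowers the prices at its two
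endpoints by at most $1$ each. So every weight $e^{-\epsilon H(c)}$ is multiplied by a
factor in $[e^{-\epsilon},e^{2\epsilon}]$, and so is the sum of the weights. Their ratio
is multiplied by a factor in $[e^{-3\epsilon},e^{3\epsilon}]$.
\end{proof}

\subsubsection{Utility Analysis}

\begin{theorem}
\label{thm:oneshot-util}
With probability at least $1-1/n$, the output of Algorithm~\ref{alg:oneshot} satisfies,
for every vertex $v$,
\[
\df_c(v)\le\Bigl(1+\frac3\epsilon\Bigr)L
\qquad\text{and}\qquad
c(v)\le\frac{\deg(v)}{L}+\frac3\epsilon+2 .
\]
\end{theorem}

\begin{proof}
Fix $v$ and condition on the colors of all other vertices. Then $v$ has color $j$ with
probability proportional to $e^{-\epsilon h(j)}$, where $h(j)=s_c(v,j)+p(v,j)$. More than
$\deg(v)/L$ colors are free for $v$, so by the pigeonhole principle one of them, $j^*$,
has $h(j^*)<L$. A color $j$ with $h(j)>L+3L/\epsilon$ therefore has probability at most
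$e^{-\epsilon(h(j)-h(j^*))}\le n^{-3}$. By a union bound over the $n$ colors and then the
$n$ vertices, with probability at least $1-1/n$ every $v$ satisfies
\[
\df_c(v)+p(v,c(v))\le L+3L/\epsilon .
\]
Both terms on the left are nonnegative, so each obeys the bound. These are the two claims.
\end{proof}

\subsection{Controlled re-sampling algorithm}
\label{sec:control}

Algorithm~\ref{alg:control} is Algorithm~2 of~\cite{xie}, with the palette size rounded up
to a positive integer and the threshold $T$ written as a parameter. The threshold
in~\cite{xie} is $5L+(2L+\log\Delta)/\epsilon$. Replacing $\Delta$ by $n$ gives the public
threshold $5L+3L/\epsilon$, to which both theorems below apply.

\begin{algorithm}[ht]
\caption{Controlled resampling~\cite{xie}}
\label{alg:control}
\textbf{Input:} Graph $G=(V,E)$, privacy parameter $\epsilon$, threshold $T$\\
\textbf{Output:} Coloring $c:V\to[C]$
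\begin{algorithmic}[1]
\STATE Draw $Z$ and $(Z_v)_{v\in V}$ independently from $\Lap(1/\epsilon)$
\STATE $C\gets\max\{1,\lceil(\Delta+Z)/L\rceil\}$
\STATE Draw $c_0:V\to[C]$ uniformly at random, and set $c\gets c_0$
\FOR{each $v\in V$ with $\df_{c_0}(v)+Z_v>T$}
\STATE Resample $c(v)$, choosing $j\in[C]$ with probability
$\propto e^{-\epsilon s_{c_0}(v,j)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Privacy Analysis}

The accounting is the same as in~\cite{xie}.

\begin{theorem}
\label{thm:control-priv}
If $T$ does not depend on $E$, then Algorithm~\ref{alg:control} satisfies
$5\epsilon$-differential privacy.
\end{theorem}

\begin{proof}
Record $C$, $c_0$, the outcome of each test, and each resampled color. The probability of
a record is the product of the conditional probabilities of its entries. Adding an edge
affects at most five factors: the one for $C$, and the test and the new color at each
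endpoint. The factors for $C$ and the tests change by at most $e^\epsilon$ each, because
$\Delta$ and $\df_{c_0}(v)$ change by at most $1$. So does the factor for a new color,
because its weight and the sum of the weights are both multiplied by numbers in
$[e^{-\epsilon},1]$. Now sum over the records that give any fixed set of outputs.
\end{proof}

\subsubsection{Utility Analysis}

\begin{lemma}
\label{lem:stars}
If $C\ge 3\Delta/(4L)$, then a uniformly random coloring $V\to[C]$ has defectiveness at
most $5L$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Let $X$ count the pairs $(v,S)$ with $S\subseteq N(v)$ and $S\cup\{v\}$ monochromatic.
Then
\[
\E[X]=\sum_v\sum_{S\subseteq N(v)}C^{-|S|}=\sum_v(1+1/C)^{\deg(v)}
\le ne^{\Delta/C}\le n^{7/3}.
\]
A vertex of defectiveness above $5L$ forces $X>2^{5L}>n^{10/3}$, as $\log2>2/3$. By
Markov's inequality this has probability at most $1/n$.
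\end{proof}

\begin{theorem}
\label{thm:control-util}
Let $T\ge5L+2L/\epsilon$, where $T$ may depend on $G$. With probability at least $1-3/n$,
Algorithm~\ref{alg:control} has $C\le\Delta/L+1/\epsilon+1$ and returns a coloring of
defectiveness at most $\max\{5L,\,4L/\epsilon\}$.
\end{theorem}

\begin{proof}
Except with probability $1/n+n\cdot n^{-2}=2/n$, we have $|Z|\le L/\epsilon$ and
$|Z_v|\le2L/\epsilon$ for all $v$. Fix such values of the noise. The bound on $C$ follows.

If $\Delta\le4L/\epsilon$, every coloring meets the bound on defectiveness. Otherwise
$C\ge(\Delta-L/\epsilon)/L\ge3\Delta/(4L)$, so by Lemma~\ref{lem:stars} the defectiveness
of $c_0$ is at most $5L$, except with probability $1/n$. In that case
$\df_{c_0}(v)+Z_v\le5L+2L/\epsilon\le T$ for every $v$. No vertex is resampled, and the
output is $c_0$.
\end{proof}

Since $\max\{5L,4L/\epsilon\}$ is smaller than \eqref{eq:target},
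Theorems~\ref{thm:control-priv} and~\ref{thm:control-util} prove the main theorem
of~\cite{xie}.

\begin{remark}
The first algorithm of~\cite{xie} comes with the guarantee of $3\epsilon$-privacy and
defectiveness $O(\log n/\epsilon+d)$ on $d$-inductive graphs. We do not reanalyze that
algorithm. For bounded $\epsilon$, Algorithm~\ref{alg:oneshot} meets this guarantee on all
graphs and without the term $d$, as does Algorithm~\ref{alg:control} run with parameter
$3\epsilon/5$.
\end{remark}

\section{Conclusion}

The guarantee of~\cite{xie} follows from the pigeonhole principle once the whole coloring
is drawn in one step. For controlled resampling, it follows from the fact that the
resampling phase is almost always idle when the bound is nontrivial. This is consistent
with the experiments of~\cite{xie}, where the threshold is scaled down to make resampling
more frequent. Algorithm~\ref{alg:oneshot} also bounds the color of each vertex in terms
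of its own degree. We leave open whether a polynomial-time algorithm can match
Theorems~\ref{thm:oneshot-priv} and~\ref{thm:oneshot-util}.

\begin{thebibliography}{9}

\bibitem{blume}
L.~E. Blume.
The statistical mechanics of strategic interaction.
\emph{Games and Economic Behavior}, 5(3):387--424, 1993.

\bibitem{crsv}
A.~B.~G. Christiansen, E.~Rotenberg, T.~A. Steiner, and J.~Vlieghe.
Private graph colouring with limited defectiveness.
arXiv:2404.18692, 2024.

\bibitem{dhulipala}
L.~Dhulipala, M.~Henzinger, G.~Z. Li, Q.~C. Liu, A.~R. Sricharan, and L.~Zhu.
Near-optimal differentially private graph algorithms via the multidimensional
AboveThreshold mechanism.
In \emph{Proc.\ ESA}, LIPIcs 351, article 91, 2025.

\bibitem{dmns}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Proc.\ TCC}, pages 265--284, 2006.

\bibitem{lovasz}
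L.~Lov\'asz.
On decomposition of graphs.
\emph{Studia Sci.\ Math.\ Hungar.}, 1:237--238, 1966.

\bibitem{mt}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{Proc.\ FOCS}, pages 94--103, 2007.

\bibitem{xie}
M.~Xie, J.~Wu, D.~Nguyen, and A.~Srinivasan.
Differentially private graph coloring.
arXiv:2602.13460, 2026.

\end{thebibliography}

\appendix
\section{Why the printed threshold needs correcting}
\label{app:threshold}

The privacy proof in~\cite{xie} treats the threshold as equal on neighboring graphs. An
edge that raises $\Delta$, however, moves the threshold at all $n$ vertices. We show that
the hypothesis of Theorem~\ref{thm:control-priv} cannot simply be dropped.

\begin{proposition}
Let $\epsilon=1$ and $T=5L+(2L+\log\Delta)/\epsilon$. For any constant $K$ and all large
$n$, Algorithm~\ref{alg:control} is not $K$-differentially private.
\end{proposition}

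\begin{proof}
Put $D=\lceil9L\rceil$ and $m=\lfloor(n-1)/(D+1)\rfloor$. Let $G$ consist of $m$ disjoint
stars with $D$ leaves each, together with isolated vertices. Obtain $G'$ by joining an
isolated vertex to the center of a star. In both graphs $e^T=n^7\Delta$ and $T\le D$. Let
$A$ be the event that every vertex ends with color $2$. It is impossible when $C=1$, so
condition on a value $C\ge2$. The components are then colored independently, and an
isolated vertex gets a uniform color.

Let $q$ be the probability that a star with $d\in\{D,D+1\}$ leaves ends entirely in color
$2$. Whatever $c_0$ is, a leaf is resampled with probability at most
$\rho=\frac12e^{1-T}=O(n^{-7})$. The event that the whole star starts in color $2$ and
none of it is resampled gives
\[
q\ge C^{-(d+1)}\cdot\tfrac12e^{T-d}(1-\rho)^d .
\]
For an upper bound, suppose that exactly $i$ leaves start in other colors, which has
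probability $\binom di(C-1)^iC^{-d}$. Given $c_0$, the vertices act independently, and each
of these $i$ leaves ends in color $2$ with probability at most $\rho/(C-1)$. The center
starts in color $2$ and is not resampled with probability at most $\frac1{2C}e^{T-d+i}$,
since $\Pr[Z_v\le x]\le\frac12e^x$ for all real $x$. It is resampled to color $2$ with
probability at most $e^{-(d-i)}/((C-1)e^{-i})\le\frac2Ce^{2i-d}$. Hence
\[
q\le C^{-(d+1)}\sum_{i=0}^d\binom di\rho^ie^{2i-d}\bigl(\tfrac12e^T+2\bigr)
=C^{-(d+1)}\cdot\tfrac12e^{T-d}(1+4e^{-T})(1+e^2\rho)^d .
\]
Thus $q=\frac12C^{-(d+1)}e^{T-d}(1+O(n^{-6}))$. Multiplying over components, in both
graphs and uniformly in $C\ge2$,
\[
\Pr[A\mid C]=(1+o(1))\,C^{-n}e^{-|E|}\,(n^7\Delta/2)^m .
\]
Passing from $G$ to $G'$ raises $|E|$ by one, raises $\Delta$ from $D$ to $D+1$, and
changes the probability of each value of $C$ by a factor of at most $e$. Therefore
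\[
\frac{\Pr_{G'}[A]}{\Pr_G[A]}\ge(1-o(1))\,e^{-2}(1+1/D)^m ,
\]
which tends to infinity because $m/D\to\infty$.
\end{proof}

\end{document}
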